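# The Price of Bandwidth in Self-Configurable Coverage Networks: A Unit-Fraction Law for Marginal-Gain Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a team loses in weighted coverage when each agent judges its actions by their marginal gain against only $\alpha$ neighbors, and the neighbors are chosen as well as possible. Fix any sensing and radio geometry that is closed under removing sensors. Take the worst case over team sizes, target weights, and action sets, with single-target actions allowed. We prove that the optimal approximation ratio of such protocols is either $0$ for every $\alpha$, or exactly $1/(k+1)$ for all large $\alpha$, where the integer $k$ depends only on the geometry. For bounded VC dimension, a minimax formula gives the bandwidth needed for each unit fraction, up to a logarithmic factor. A distributed algorithm that relays no information attains the optimal ratio at every bandwidth. For bounded VC dimension and with logarithmically more bandwidth, it comes within any fixed accuracy of that ratio in time near-linear in the local density of agents. We evaluate the law for three geometries. For identical disks with limited radio range, $k$ is a packing number and constant bandwidth suffices. For rectangles on an $n\times n$ map with $\alpha=n^\beta$, the ratio tends to $1/(1+\lceil1/\beta\rceil)$ whenever $1/\beta$ is not an integer. For balls of arbitrary radii in three dimensions, it is $0$.

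## I. Introduction

A team $\mathcal N$ of cameras or robots that monitors an area must choose one action per agent to solve

$$\max_{a_i\in\mathcal V_i,\ i\in\mathcal N} f(\{a_i\}_{i\in\mathcal N}),\tag{1}$$

where $f$ is non-decreasing and submodular. The basic example is weighted coverage, in which $f$ is the total weight of the targets in the agents' sensing footprints. Sequential Greedy guarantees half of the optimum [1], but its last agent must know the decisions of all the others. A real radio serves only a few peers at a time.

When the network is fixed before $f$ is known, the cost of this restriction is understood. The worst-case ratio of the greedy algorithm is governed by the fractional independence number of the information graph, so $\alpha$ neighbors per agent guarantee at most $(\alpha+1)/|\mathcal N|$ [2], [3]. Related bounds hold for games [4]. Other bounds depend on the overlap between agents that do not communicate [5], [6].

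Xu and Tzoumas [7] proposed letting the agents build the network for the objective at hand. In their algorithm, Anaconda, each agent seeks the $\alpha$ neighbors whose actions have the largest mutual information with its own. Their guarantee for partially connected networks carries a factor $1-\kappa_f$, where $\kappa_f$ is the curvature. This factor is zero as soon as one footprint lies in the union of the others. The bandit extension [8] has the same factor in its a priori bound, and adds positive bounds that are specific to the instance. Tight bounds are left open in [7], and with them the question behind self-configuration:

*If every agent listens to the best $\alpha$ neighbors, what approximation ratio can be guaranteed, and how does it improve with $\alpha$?*

One might expect a gradual trade-off, whose limit can be any number up to $1/2$. We show that only unit fractions and zero occur as limits.

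**Contributions.** We answer the question for *marginal-gain protocols*. These are the protocols in which an agent discounts an action by no more than the overlap that $\alpha$ neighbors can witness (Section II). We fix a class of sensor deployments closed under removing sensors. The worst case is over its target weights and action sets, with single-target actions allowed.

*a) Optimal network design.* The best ratio at bandwidth $\alpha$ is exactly $1/(1+\theta_\alpha)$, where $\theta_\alpha$ measures how much the agents overcount their contributions in the best network (Theorem 1). The mutual-information criterion of [7] attains this ratio, provided that the neighborhood is chosen anew for each action being evaluated. Anaconda itself can be worse by a factor linear in $|\mathcal N|$ (Remark 2).

*b) Approximation performance.* Every coverage geometry has a *rank* $k\in\{1,2,\dots,\infty\}$. No bandwidth gives more than $1/(k+1)$, and a finite bandwidth gives exactly that (Theorem 2, Corollary 1). If each target can be served at $r$ integer levels, the possible nonzero limits are exactly the fractions $q/(p+q)$ with $q\le r$ and $p\ge q$ (Theorem 3).

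*c) Decision speed.* For coverage with bounded VC dimension, logarithmically more bandwidth makes the decision time near-linear in the local density, with no other dependence on $|\mathcal N|$ (Theorem 4).

**Area monitoring.** Section VI computes the optimal ratio for disks, rectangles, and balls. Rectangles alone exhibit every step $1/2,1/3,1/4,\dots$.

**Origin of the tools.** Scoring an action by its least marginal gain over small sets is the "optimistic" estimate of Downie, Gharesifard, and Smith [9]. The passage from overcounting to a ratio is the valid-utility argument [10], [11]. Our learner adapts the multi-scale weights of Bubeck et al. [12]. Our use of nets [13], [14] follows the reweighting and rounding methods for geometric hitting sets [15]–[17]. To our knowledge, the classification of the optimal ratios and its thresholds are new.

## II. Coordination and Network Design over a Geometry

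We use the following notation:

- $\mathcal V_i$ is agent $i$'s finite action set, and these sets are disjoint.
- A *joint action* contains one action per agent, and $\mathrm{OPT}$ is the value of (1).
- $f(a\mid B)=f(B\cup\{a\})-f(B)$. A set of agents in place of $B$ stands for their current actions.
- $\mathcal M_i\subseteq\mathcal N\setminus\{i\}$ is the set of agents within $i$'s radio reach. Reach may be directed and disconnected.

**Communication.** Rounds are synchronous. In a round, agent $i$ hears the current actions of at most $\alpha$ agents of its choice in $\mathcal M_i$. It can evaluate $f$ on sets made of its own actions and the actions it hears. Nothing is relayed.

**Objective.** We consider $f=\sum_{x\in X}\mu(x)g_x$. Here $X$ is a finite set of targets, $\mu\ge0$, and each $g_x$ is normalized, non-decreasing, submodular, and takes values in $\{0,\dots,r\}$. An action $a$ *sees* $x$ if $g_x(\{a\})>0$.

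The main case is $r=1$, which is *coverage*. Then $f(A)=\mu(\bigcup_{a\in A}D_a)$, where the footprint $D_a$ is the set of targets that $a$ sees. Larger $r$ models targets that need several views.

**Definition 1 (Geometry).** A *deployment* consists of a finite set $W$ of sensors, their reach sets $\mathcal M_v\subseteq W\setminus\{v\}$, and finitely many functions $g_x$ on $2^W$ as above. It does not specify weights. A *geometry* $\mathcal C$ of level $r$ is a collection of deployments that is closed under removing sensors, duplicating targets, and adding unseen targets. We assume that in some deployment some sensor sees a target.

**Definition 2 (Instances).** A *point action* at $x$ sees only $x$ and by itself gives $g_x$ its maximum value. Its agent is in mutual reach with every agent that can see $x$. An *instance over* $\mathcal C$ has arbitrary weights, and each of its actions is designated a point action or a sensor action. In every joint action, the sensor actions, with the reach relation of their agents, must form a deployment in $\mathcal C$.

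A point action models a camera that zooms in on one target.

**Definition 3 (Residual and Overcount).** The *residual* of sensor $v$ in a weighted deployment is

$$R_v=\min\{f(v\mid N):N\subseteq\mathcal M_v,\ |N|\le\alpha\}.$$

The residual $R_i(a)$ of an action of agent $i$, given the other agents' current actions, is defined in the same way. The *overcount* of $\mathcal C$ is

$$\theta_\alpha=\sup\ \frac{\sum_{v\in W}R_v}{f(W)},$$

over all deployments in $\mathcal C$ and all weights with $f(W)>0$.

Minimizing $f(a\mid N)$ is the same as maximizing the mutual information $f(a)-f(a\mid N)$ of [7]. The overcount is non-increasing in $\alpha$, and a single sensor shows that $\theta_\alpha\ge1$.

**Definition 4 (Marginal-Gain Protocol).** Given a horizon $T$, a protocol produces random joint actions $A_t=\{a_{i,t}\}_i$, $t\le T$. It is a *marginal-gain protocol of bandwidth $\alpha$* if, at each step, each action has a score satisfying

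$$R_i(a)\le u_{i,t}(a)\le f(a),$$

and every agent has sublinear regret for these scores:

$$\max_{a\in\mathcal V_i}\sum_{t=1}^T\mathbb E[u_{i,t}(a)-u_{i,t}(a_{i,t})]\le o(T).$$

**Problem 1.** Determine, and attain by a distributed algorithm,

$$\rho_\alpha=\sup_{\text{protocols}}\ \inf_{\text{instances over }\mathcal C}\ \liminf_{T\to\infty}\ \frac{\sum_{t=1}^T\mathbb E f(A_t)}{T\cdot\mathrm{OPT}},$$

where the supremum is over marginal-gain protocols of bandwidth $\alpha$, and $\mathrm{OPT}>0$.

**Remark 1 (Scope).** Definition 4 places no restriction on how the network is found. A designer who knows the whole instance may choose it separately for every step and action. The definition includes greedy selection on any acyclic network of in-degree at most $\alpha$, and it includes Anaconda. For coverage, it also includes no-regret play with utilities that value a target at a fraction in $[0,1]$ of its weight when a heard agent covers it, and at full weight otherwise. It does not include methods that reconstruct the overlap with all agents, for example by relaying actions or by inclusion–exclusion [18]. Our impossibility results make no claim about those.

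## III. The Hold-and-Listen Algorithm

The agents share an accuracy $\epsilon\in(0,1/6)$ and two bounds. The first is $K\ge\max_i|\mathcal V_i|$. The second is the *local density* $\Delta\ge2$, which bounds each $|\mathcal M_i|$ and the number of agents that can see any one target. Thus every joint action satisfies

$$\sum_i f(a_i)\le\Delta f(A).\tag{2}$$

**Algorithm 1 (Hold-and-Listen, agent $i$).** Time is divided into epochs of a common length. In epoch $t=1,\dots,T$:

1. Draw $a_{i,t}$ by Algorithm 2, and hold it for the whole epoch.
2. Search for a neighborhood $N_{i,t}$ that makes $y_{i,t}=f(a_{i,t}\mid N_{i,t})$ small.
3. Give the reward $y_{i,t}$ to Algorithm 2.

Let $u_{i,t}(a)$ be the reward that agent $i$ would have obtained by playing $a$, with the other agents' actions and the random seed of its search unchanged. Given the past, this function is independent of $a_{i,t}$.

### A. Action Coordination

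In a dense team, an agent's share of the optimum can be far smaller than the value of its footprint. The learner therefore clips rewards at several scales.

**Algorithm 2 (Action coordination).** Let $b=\max_{a\in\mathcal V_i}f(a)$. If $b=0$, play any action. Otherwise set $H=\lceil\log_2(\Delta/\epsilon)\rceil$ and $\eta=\epsilon^2/K$. Keep a distribution $w_t$ on the pairs $(a,s)$ with $a\in\mathcal V_i$ and $s\in\{b,b/2,\dots,b/2^H\}$. Start from $w_1(a,s)\propto1/s$. In epoch $t$:

1. Draw $a_t$ from $\pi_t(a)=(1-\epsilon)\sum_s w_t(a,s)+\epsilon/|\mathcal V_i|$.
2. On receiving $y_t$, set $\hat y_t(a,s)=\mathbf 1\{a=a_t\}\min(y_t,s)/\pi_t(a)$.
3. Set $w_{t+1}(a,s)=w_t(a,s)\exp\big((\eta\hat y_t(a,s)-\lambda_t)/s\big)$, where $\lambda_t\ge0$ makes the weights sum to one.

**Proposition 1 (From Overcount to Performance).** Suppose that for every joint action $A$ the search gives $\mathbb E\sum_i f(a_i\mid N_i)\le\theta f(A)$. Then, for $T\ge T_0=K\epsilon^{-3}(2H+2+\ln K)$,

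$$\frac1T\sum_{t=1}^T\mathbb E f(A_t)\ge\frac{1-5\epsilon}{1+\theta}\,\mathrm{OPT}.$$

Stopping at a common, uniformly random epoch gives a single configuration with the same expected value.

### B. Neighbor Selection

*Exact search* tries every neighborhood of size $\min(\alpha,|\mathcal M_i|)$. It uses bandwidth $\alpha$ and at most $\Delta^\alpha$ rounds, and its reward is $R_i(a)$.

For coverage there is a faster search. The *VC dimension* $d$ of a coverage geometry is the largest size of a set $Z$ of sensors, in one deployment, such that every subset of $Z$ equals $\{v\in Z:x\in D_v\}$ for some target $x$. We call such a set shattered. Point actions do not increase $d$, since every footprint in a shattered set of size at least two contains two targets.

**Fact 1 (Net Theorem [13], [14]).** There is an absolute constant $C\ge2$ with the following property. Let $L\ge1$, let $p$ be a distribution on sensors, and put $p(x)=p\{u:x\in D_u\}$. With probability at least $1/2$, a sample of

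$$m(d,L)=\lceil CdL\ln(2L)\rceil$$

independent draws from $p$ covers every target with $p(x)\ge1/L$.

**Algorithm 3 (Fast search for action $a$).** Set $m=m(d,4\alpha)$, $\ell=\lceil\alpha\ln(1/\epsilon)\rceil$, and $\alpha^+=2(m+\ell)$. If $|\mathcal M_i|\le\alpha^+$, return $\mathcal M_i$. To *scan* a set $N$, keep listening to $N$ while hearing the other candidates $m+\ell$ at a time, and compute

$$G=f(a\mid N),\qquad\gamma_j=G-f(a\mid N\cup\{j\})\quad(j\in\mathcal M_i).$$

1. Set $z_j=1$ for all $j\in\mathcal M_i$.
2. Repeat $J=\lceil44\alpha\ln(2\Delta/\epsilon)\rceil$ times:
   - Draw $N$ as $m$ independent samples from $p=z/\|z\|_1$, and scan it.
   - If $G>0$ and $\sum_jp_j\gamma_j\le G/(4\alpha)$, multiply each $z_j$ by $1+\gamma_j/G$.
3. Let $N$ be the sample with the least $G$.
4. Repeat $\ell$ times: scan $N$, and add a candidate with the largest $\gamma_j$. Return $N$.

**Proposition 2 (Fast Search).** For coverage with VC dimension at most $d$, Algorithm 3 uses bandwidth $\alpha^+$ and $O(\Delta\log(\Delta/\epsilon))$ rounds. Its output satisfies

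$$\mathbb E f(a\mid N)\le(1+\epsilon)R_i(a)+\frac\epsilon\Delta f(a),$$

where $R_i(a)$ is the residual at bandwidth $\alpha$.

## IV. Approximation Guarantee

We first identify the optimal ratio with a static quantity.

**Theorem 1 (Optimal Ratio).** For every geometry of level $r$ and every $\alpha\ge r$,

$$\rho_\alpha=\frac1{1+\theta_\alpha}.$$

Hold-and-Listen with exact search and $\epsilon=T^{-1/4}$ attains this ratio.

We now determine the overcount for coverage. Given a network, call a sensor *unaware at $x$* if it covers $x$ and none of its neighbors does. Then

$$\sum_v f(v\mid N_v)=\sum_x\mu(x)\cdot\#\{\text{sensors unaware at }x\}.\tag{3}$$

The next definition describes what prevents a sparse network from keeping these counts small.

**Definition 5 (Thresholds and Rank).** A *$k$-conflict* in a coverage deployment is a pair $(x,S)$, where $S$ is a set of $k+1$ sensors that all cover $x$. The *exposure* of a distribution $P$ on $k$-conflicts is

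$$e(P)=\sum_{v\in W}\ \max_{u\in\mathcal M_v}P[v\in S,\ x\in D_u],$$

where an empty maximum is zero. The *$k$-th threshold* of the geometry is

$$L_k=\sup\frac{k+1}{e(P)}\in[1,\infty],$$

over all its deployments and all $P$. If there are no $k$-conflicts, set $L_k=1$. The *rank* is the least $k\ge1$ with $L_k<\infty$, or $\infty$ if there is none.

Small exposure means that conflicts are diffuse: no single neighbor tells a sensor about much of its overlap.

**Theorem 2 (Bandwidth Thresholds).** For every coverage geometry and all $k,\alpha\ge1$:

(a) $\theta_\alpha\ge(k+1)(1-\alpha/L_k)$.

(b) If $L_k<\infty$, the VC dimension satisfies $d\le kL_k+1$. Moreover, every deployment has a network with at most $m(d,L_k)$ neighbors per sensor in which at most $k$ sensors are unaware at each target. Hence $\theta_\alpha\le k$ for $\alpha\ge m(d,L_k)$.

The network in (b) is deterministic and serves all target weights at once.

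**Corollary 1 (Unit-Fraction Law).** If a coverage geometry has infinite rank, then $\rho_\alpha=0$ for every $\alpha\ge1$. If it has finite rank $k$, then $\rho_\alpha\le1/(k+1)$ for every $\alpha\ge1$, and

$$\rho_\alpha=\frac1{k+1}\qquad\text{for every }\alpha\ge m(d,L_k).$$

Indeed, whenever $L_j=\infty$, part (a) gives $\theta_\alpha\ge j+1$. Together with $\theta_\alpha\ge1$, this shows that $\theta_\alpha$ is at least the rank. Part (b) and Theorem 1 give the rest.

Theorem 2 also describes the bandwidths below saturation:

- *Location of the steps.* The least bandwidth that guarantees $1/(k+1)$ lies between $L_k/(k+1)$ and $m(d,L_k)$. For fixed $k$ and $d$, these differ by a factor $O(\log(2L_k))$.
- *Flatness between steps.* If $k\ge2$ and $m(d,L_k)\le\alpha\le\epsilon L_{k-1}$, then $1\le(k+1)\rho_\alpha\le1/(1-\epsilon)$. Throughout this range, additional bandwidth is almost worthless.

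The quantization of the limit extends beyond coverage.

**Theorem 3 (Several Service Levels).** For every geometry of level $r$, $\rho_\alpha$ converges exponentially fast in $\alpha$, at a rate that depends on the geometry, to an element of

$$\{0\}\cup\Big\{\frac q{p+q}:p,q\in\mathbb Z,\ 1\le q\le r,\ p\ge q\Big\}.$$

Every element of this set is the limit for some geometry of level $r$.

**Remark 2 (Hold-and-Listen vs. Anaconda).** Anaconda [7] scores all of an agent's actions against one neighborhood, and this alone can be costly. Give every agent the same $4\alpha$ disjoint disks of area $1$, and one private disk of area $1/2$.

However the neighbors are selected, at most $\alpha$ common disks have reward $0$ in a step, and the others have reward $1$. After $t$ steps, some common disk leads the private disk by at least $t/4$. Anaconda's learning rate is of order $T^{-1/2}$, so it plays the private disk with probability $e^{-\Omega(t/\sqrt T)}$. Its average value is at most $4\alpha+o(1)$, whereas $\mathrm{OPT}\ge|\mathcal N|/2$. Its ratio is therefore at most $8\alpha/|\mathcal N|$.

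Here any two footprints are identical or disjoint. With all agents in reach, $\theta_1=1$, and Hold-and-Listen guarantees $1/2$ with one neighbor.

## V. Runtime Analysis

As in [7], let $\tau_f$ be the time for one evaluation of $f$, and $\tau_c$ the time to transmit one action. Arithmetic is not counted.

**Theorem 4 (Decision Speed).** Consider an instance over a coverage geometry of VC dimension at most $d$, and let $\alpha\ge1$. Hold-and-Listen with fast search achieves average expected value at least $(1-6\epsilon)\rho_\alpha\mathrm{OPT}$. It uses bandwidth

$$\alpha^+=O\big(\alpha\,(d\log(2\alpha)+\log(1/\epsilon))\big)$$

and time

$$O\big((\tau_c+\alpha^+\tau_f)\,K\Delta\,\epsilon^{-3}\log^2(K\Delta/\epsilon)\big).$$

**Corollary 2 (Finite Rank).** In a coverage geometry of finite rank $k$, the ratio $(1-6\epsilon)/(k+1)$ is attained in $\tilde O(K\Delta/\epsilon^3)$ rounds with bandwidth $O(\log(1/\epsilon))$. The constant in the bandwidth depends only on the geometry.

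This follows by taking $\alpha=m(d,L_k)$ in Theorem 4. For comparison, the time bound in [7] grows as $|\mathcal N|^2\max_i|\mathcal M_i|$ and is for additive error. Theorem 4 is for relative error and depends on the team only through $K$ and $\Delta$. Its stated dependence on $\epsilon$ is worse.

## VI. Exact Ratios in Area Monitoring

Each geometry below is understood to allow duplicate and unseen targets. Let $k(c)$ be the largest number of points in a closed unit disk with pairwise distances greater than $c$.

**Theorem 5 (Disks, Rectangles, and Balls).**

(a) Let the footprints be closed unit disks in the plane. Let two sensors be in reach exactly when their centers are within distance $c>0$. There is an absolute constant $\alpha_0$, independent of $c$, such that

$$\rho_\alpha=\frac1{1+k(c)}\qquad\text{for all }\alpha\ge\alpha_0.$$

(b) Let the targets be the cells of an $n\times n$ map and the footprints its axis-parallel rectangles, with all sensors in reach. For every $k\ge1$, we have $L_k\ge\lfloor n^{1/k}\rfloor$, and $\rho_\alpha\ge1/(k+1)$ whenever $\alpha\ge2k\lceil n^{1/k}\rceil$. In particular, fix $\beta>0$ with $1/\beta$ not an integer, and put $\alpha=\lceil n^\beta\rceil$. Then

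$$\lim_{n\to\infty}\rho_\alpha=\frac1{1+\lceil1/\beta\rceil}.$$

(c) Let the footprints be balls of arbitrary radii in $\mathbb R^3$, with all sensors in reach. Then $\rho_\alpha=0$ for every $\alpha\ge1$.

The three cases have different consequences for design:

- *Identical disks.* Beyond a constant bandwidth, only the radio range matters. The ratio is $1/2$ for $c\ge2$, $1/3$ for $\sqrt3\le c<2$, and $1/4$ for $\sqrt2\le c<\sqrt3$.
- *Rectangles.* On large maps, raising the bandwidth from $n^{0.51}$ to $n^{0.99}$ gains nothing asymptotically. Raising it from $n^{0.49}$ to $n^{0.51}$ moves the ratio from $1/4$ to $1/3$.
- *Balls.* With varying radii and arbitrary target weights, no fixed bandwidth gives a positive guarantee, even with unlimited radio range.

## VII. Conclusion

For marginal-gain coordination, the worst-case price of bandwidth is determined by the overcount of the best network. In coverage tasks this price settles at a unit fraction or at zero, and the thresholds $L_k$ locate the steps on the way. Agents can attain it with one-hop messages that contain only their own actions.

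**Future work.** We do not know the rank of *identical* balls in $\mathbb R^3$, or whether the logarithmic factor in Theorem 2 is needed. Noisy evaluations and asynchronous epochs are also not treated here.

## Appendix I. Proofs of Propositions 1 and 2

### A. Proof of Proposition 1

Fix an agent with $b>0$ and omit its index. Following [12], fix a pair $(a^*,s^*)$ and define

$$\Psi(w)=-s^*\ln w(a^*,s^*)+\sum_{a,s}s\,w(a,s).$$

This is nonnegative on distributions. We have $w_1(a^*,s^*)\ge1/(2^{H+1}K)$ and $\sum s\,w_1(a,s)\le(H+1)b/2^H$. Hence $\Psi(w_1)\le s^*(2H+2+\ln K)$.

Let $\tilde w(a,s)=w_t(a,s)e^{\eta\hat y_t(a,s)/s}$. The exponents lie in $[0,\epsilon]$, where $e^z-1\le(1+\epsilon)z$. Therefore

$$\Psi(w_t)-\Psi(\tilde w)\ge\eta\hat y_t(a^*,s^*)-(1+\epsilon)\eta\langle w_t,\hat y_t\rangle.$$

Normalization does not increase the potential, because

$$\Psi(\tilde w)-\Psi(w_{t+1})=-\lambda_t+\sum_{a,s}s\,w_{t+1}(a,s)\big(e^{\lambda_t/s}-1\big)\ge0.$$

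Condition on the past and on $u_t$. Then $\hat y_t(a,s)$ has mean $\min(u_t(a),s)$. Since $\pi_t(a)\ge(1-\epsilon)\sum_sw_t(a,s)$, the mean of $\langle w_t,\hat y_t\rangle$ is at most that of $y_t/(1-\epsilon)$. Summing over $t$ and using $T\ge T_0$ gives

$$\frac1T\sum_t\mathbb E\min(u_t(a^*),s^*)\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac1T\sum_t\mathbb Ey_t+\epsilon s^*.$$

Any $\sigma\in[0,b]$ has a scale $s^*$ with $\sigma\le s^*\le2\sigma+b/\Delta$. Thus

$$\frac1T\sum_t\mathbb E\min(u_t(a^*),\sigma)\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac1T\sum_t\mathbb Ey_t+\epsilon\Big(2\sigma+\frac b\Delta\Big).\tag{4}$$

This also holds when $b=0$.

Now order the agents, and let $A^*=\{a_i^*\}_i$ be optimal. Put $\sigma_i=f(a_i^*\mid A^*_{<i})$, so that $\sum_i\sigma_i=\mathrm{OPT}$. By submodularity, both $u_{i,t}(a_i^*)$ and $\sigma_i$ are at least $f(a_i^*\mid A_t\cup A^*_{<i})$. Hence

$$\sum_i\min(u_{i,t}(a_i^*),\sigma_i)\ge f(A_t\cup A^*)-f(A_t)\ge\mathrm{OPT}-f(A_t).$$

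Applying (2) to the agents' best single actions gives $\sum_ib_i\le\Delta\,\mathrm{OPT}$. Sum (4) over the agents, and write $\bar f=\frac1T\sum_t\mathbb Ef(A_t)$. Then

$$\mathrm{OPT}-\bar f\le\frac{1+\epsilon}{1-\epsilon}\theta\bar f+3\epsilon\,\mathrm{OPT}.$$

The claim follows from $(1-3\epsilon)(1-\epsilon)/(1+\epsilon)\ge1-5\epsilon$. ∎

### B. Proof of Proposition 2

The case $|\mathcal M_i|\le\alpha^+$ is immediate. Otherwise, let $N^*$ attain $R=R_i(a)$. Each target of $D_a$ missed by $N$ is either missed by $N^*$ or covered by a member of $N^*$. So every scan satisfies

$$\sum_{j\in N^*}\gamma_j\ge G-R.\tag{5}$$

Call a sample in step 2 *good* if it covers all targets with $p(x)\ge1/(4\alpha)$. For a good sample,

$$\sum_jp_j\gamma_j=\sum_{x\in D_a\text{ missed by }N}\mu(x)p(x)\le\frac G{4\alpha}.$$

By Fact 1, each sample is good with conditional probability at least $1/2$. By Hoeffding's inequality, at least $J/4$ samples are good, except with probability $e^{-J/8}\le\epsilon/\Delta$.

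Assume this event, and suppose that every sample has $G>2R$. Then the weights are updated $U\ge J/4>11\alpha\ln\Delta$ times. By (5) and the inequality $1+z\ge2^z$ on $[0,1]$, each update multiplies $\prod_{j\in N^*}z_j$ by at least $\sqrt2$. It multiplies $\|z\|_1$ by at most $1+1/(4\alpha)$. Hence

$$2^{U/(2\alpha)}\le\max_jz_j\le\Delta e^{U/(4\alpha)}.$$

Since $\frac{\ln2}2-\frac14>\frac1{11}$, this gives $U<11\alpha\ln\Delta$, a contradiction. Thus step 3 selects a set with $G\le2R$.

By (5), each addition in step 4 multiplies $\max(G-R,0)$ by at most $1-1/\alpha$. The final value is therefore at most $(1+\epsilon)R$. On the exceptional event it is at most $f(a)$, which proves the expectation bound.

There are $J+\ell=O(\alpha\log(\Delta/\epsilon))$ scans. Each takes $O(\Delta/\alpha)$ rounds, because $\alpha\le m+\ell<\Delta$. No round involves more than $2(m+\ell)$ neighbors. ∎

## Appendix II. Proofs of Theorems 1–4

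### A. Proof of Theorem 1

*Achievability.* We first show that every joint action of an instance over $\mathcal C$ satisfies

$$\sum_iR_i(a_i)\le\theta_\alpha f(A).\tag{6}$$

Let $A_0\subseteq A$ be the sensor actions. Their residuals sum to at most $\theta_\alpha f(A_0)$.

If a target has two or more point actions, each has residual zero. Suppose that $x$ has exactly one. By submodularity and integrality, there is $B\subseteq A_0$ with $|B|\le r$ and $g_x(B)=g_x(A_0)$, all of whose members see $x$. Listening to $B$ bounds the residual by $\mu(x)(g_x(A)-g_x(A_0))$. So the point actions contribute at most $f(A)-f(A_0)$ in total. Since $\theta_\alpha\ge1$, (6) follows.

Take exact search and $\epsilon=T^{-1/4}$, so that $T\ge T_0$ for large $T$. The scores are the residuals, and (4) with $\sigma=b$ gives sublinear regret. Hence Hold-and-Listen is a marginal-gain protocol whose steps are its epochs. Proposition 1 and (6) give the ratio $1/(1+\theta_\alpha)$.

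*Converse.* Take a weighted deployment with $f(W)>0$ and residuals $R_v$. Split each target into $M$ copies of equal weight, and put $\delta=\alpha r\max_x\mu(x)/M$, using the original weights. Build an instance with two kinds of agents.

- Each sensor $v$ becomes an agent with its original action and reach. If $R_v>2\delta$, it also gets a point action worth $R_v-2\delta$ at a new private target.
- Each copy of a seen target $x$ gets a *helper*, in mutual reach with everyone. Its only action is a point action that raises the utility of that copy to $g_x(W)$.

The target functions remain submodular. Indeed, a helper's marginal gain is $g_x(W)-g_x(S)$, which is non-increasing in $S$, and all other marginal gains at its copy vanish once it is present. By the closure properties, this is an instance over $\mathcal C$.

Hearing at most $\alpha$ helpers lowers a marginal gain by at most $\delta$. Thus the original action of $v$ always scores at least $R_v-\delta$, whatever the network and the other actions. Its private action scores $R_v-2\delta$. Sublinear regret forces each private action to be played $o(T)$ times in expectation. Every protocol therefore has average value at most $f(W)+o(1)$.

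If instead all private actions are played, the helpers still collect $f(W)$. So

$$\mathrm{OPT}\ge f(W)+\sum_v(R_v-2\delta).$$

Let $M\to\infty$, and take the supremum over weighted deployments. ∎

### B. Proof of Theorem 2

(a) If there are no $k$-conflicts, the claim is trivial. Otherwise, let $P$ be a distribution on $k$-conflicts, and let $\mu$ be the law of $x$ under $P$. Then $f(W)=1$. For every admissible neighborhood $N$ of $v$,

$$f(v\mid N)\ge P\Big[v\in S,\ x\notin\bigcup_{u\in N}D_u\Big]\ge P[v\in S]-\alpha\max_{u\in\mathcal M_v}P[v\in S,\ x\in D_u].$$

Summing over $v$ gives $\theta_\alpha\ge k+1-\alpha e(P)$. Take the infimum of $e(P)$.

(b) Let $Z$ be a shattered set with $|Z|\ge k+1$, and remove all other sensors. Draw a uniform $(k+1)$-subset $S$ of $Z$, and let $x$ be a target covered by exactly $S$. For $u\ne v$,

$$P[v\in S,\ x\in D_u]=P[v\in S]\cdot\frac k{|Z|-1}.$$

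So $L_k\ge(|Z|-1)/k$, which proves $d\le kL_k+1$.

Now fix a deployment. If it has no $k$-conflicts, the empty network suffices. Otherwise, consider the following zero-sum game. One player chooses a $k$-conflict $(x,S)$. The other chooses a distribution $p_v$ on each nonempty $\mathcal M_v$ and receives $\sum_{v\in S}p_v(x)$. Here $p_v(x)=0$ if $\mathcal M_v$ is empty.

The best response to a distribution $P$ on conflicts earns exactly $e(P)\ge(k+1)/L_k$. By the minimax theorem, there is one choice of the $p_v$ such that

$$\sum_{v\in S}p_v(x)\ge\frac{k+1}{L_k}\qquad\text{for every $k$-conflict }(x,S).$$

Consequently, at most $k$ of the sensors covering any target $x$ have $p_v(x)<1/L_k$.

By Fact 1, each $v$ has a set $N_v\subseteq\mathcal M_v$ of at most $m(d,L_k)$ sensors that covers every target with $p_v(x)\ge1/L_k$. In this network, at most $k$ sensors are unaware at each target. Equation (3) gives $\theta_\alpha\le k$. ∎

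### C. Proof of Theorem 3

If $\theta_\alpha=\infty$ for all $\alpha$, then $\rho_\alpha=0$ for all $\alpha\ge r$. Otherwise let $\theta=\lim_\alpha\theta_\alpha\ge1$. Since $\theta_\alpha$ decreases to $\theta$, we can fix $\alpha$ such that $\lfloor q\theta_\alpha\rfloor=\lfloor q\theta\rfloor$ for all $q\le r$. Let $\zeta<1$ be the largest fractional part of the numbers $q\theta_\alpha$, $1\le q\le r$.

Fix a deployment. Apply the minimax theorem to the game between networks of bandwidth $\alpha$ and weights on the seen targets with $f(W)=1$. It gives a random network such that

$$\mathbb E\sum_vg_x(v\mid N_v)\le\theta_\alpha g_x(W)\qquad\text{for every }x.$$

Fix $x$ with $q=g_x(W)\ge1$. Put $\xi_{v,j}=\Pr[g_x(v\mid N_v)\ge j]$ for $1\le j\le r$. These numbers lie in $[0,1]$ and sum to at most $q\theta_\alpha$.

Let $N'$ be the union of $s$ independent copies of the network. By submodularity, $g_x(v\mid N'_v)\ge j$ requires the same inequality in every copy. Hence

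$$\mathbb E\sum_vg_x(v\mid N'_v)\le\sum_{v,j}\xi_{v,j}^s\le\lfloor q\theta_\alpha\rfloor+\zeta^s.$$

For the last step, the convex sum is maximized at a vertex of the constraint polytope. A vertex has at most $\lfloor q\theta_\alpha\rfloor$ coordinates equal to one and at most one other nonzero coordinate, which is the fractional part of $q\theta_\alpha$.

Summing against any weights gives

$$\theta\le\theta_{s\alpha}\le\max_{1\le q\le r}\frac{\lfloor q\theta\rfloor}q+\zeta^s\le\theta+\zeta^s.$$

This proves exponential convergence, since the overcount is monotone. Letting $s\to\infty$ shows that $q\theta$ is an integer $p\ge q$ for some $q\le r$. By Theorem 1, the limiting ratio is $q/(p+q)$.

To realize this value, let all sensors be in reach and let each target be seen by at most $p$ of them. Let $g_x$ count the chosen sensors that see $x$, capped at $q$. Then $\sum_vg_x(\{v\})\le(p/q)g_x(W)$, so $\theta_\alpha\le p/q$.

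Conversely, take $n$ sensors and one unit-weight target for each $p$-subset. Any $\alpha$ neighbors see at most a fraction $\alpha(p-1)/(n-1)$ of a sensor's targets. Letting $n\to\infty$ gives $\theta_\alpha=p/q$. Allowing all $p$ gives the limit $0$. ∎

### D. Proof of Theorem 4

By Proposition 2, (2), and (6), the hypothesis of Proposition 1 holds with $\theta=(1+\epsilon)\theta_\alpha+\epsilon$. The resulting ratio is at least

$$\frac{1-5\epsilon}{(1+\epsilon)(1+\theta_\alpha)}\ge(1-6\epsilon)\rho_\alpha.$$

There are $\lceil T_0\rceil=O(K\epsilon^{-3}\log(K\Delta/\epsilon))$ epochs, each of $O(\Delta\log(\Delta/\epsilon))$ rounds. In each round an agent transmits one action and evaluates $f$ at most $O(\alpha^+)$ times. Computing $b$ takes at most $K$ further evaluations. ∎

## Appendix III. Proof of Theorem 5

### A. Disks

Place $k(c)$ sensors, pairwise out of reach, so that all cover one target. This gives $\theta_\alpha\ge k(c)$.

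For the reverse inequality, we build a network of constant bandwidth in which two sensors unaware at the same target are never in reach. Their centers lie in the unit disk around the target, so there are at most $k(c)$ of them. Equation (3) and Theorem 1 then finish the proof.

Of several sensors with the same center, keep one and let the others listen to it. Partition the plane into half-open grid squares of diameter $\min(c,1/2)$. Sensors centered in one square are in mutual reach.

*Links inside a square.* Fix a point $o$ in the square and one of the four closed quadrants at $o$. In polar coordinates about $o$, each disk $v$ centered in the square is bounded by a continuous radial function $h_v$.

Two of these circles meet at points $z\pm y$, where $z$ is the midpoint of their centers and $|z-o|\le1/2<|y|$. These two points subtend an obtuse angle at $o$. Thus any two radial functions agree at most once in the quadrant. Their upper envelope therefore consists of consecutive nondegenerate angular intervals $I_1,\dots,I_n$, belonging to distinct sensors $E=\{v_1,\dots,v_n\}$.

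For $i<j<l$, we have $h_{v_j}\ge h_{v_i}$ on and after $I_j$, and $h_{v_j}\ge h_{v_l}$ on and before $I_j$. So the members of $E$ that cover a target in the quadrant are consecutive. Let $v_j$ listen to $v_{j-1}$ and $v_{j+1}$, when they exist.

Now let $u\notin E$ be centered in the square. Since $h_u\le h_{v_j}$ on $I_j$, it exceeds $h_{v_j}$ on at most one side of $I_j$. Let $j$ be the last index such that $h_u\le h_{v_j}$ on and before $I_j$; the index $1$ qualifies. If $j<n$, then $h_u\le h_{v_{j+1}}$ on and after $I_{j+1}$. Let $u$ listen to $v_j$ and, if it exists, $v_{j+1}$. Then $u$ is never unaware in this quadrant.

Do this for all squares and quadrants. A sensor unaware at $x$ must then belong to the set $E$ of any quadrant of its square that contains $x$, and be the only member of $E$ covering $x$. In particular, each square has at most one sensor unaware at $x$.

*Links between squares.* Consider sets $E,E'$ from distinct squares at distance at most $\min(c,2)$. Join $v\in E$ and $u\in E'$ if some target is covered by exactly these two members of $E\cup E'$. The closed unit disk around that target contains their two centers and no other center of $E\cup E'$. The graph is thus a subgraph of a Delaunay graph, and is planar [19].

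Repeatedly removing a vertex of degree at most five orients this graph with out-degree at most five. Along each edge whose ends are in reach, let the tail listen to the head. Each sensor takes part in $O(1)$ such graphs, uniformly in $c$.

If two sensors in reach were unaware at the same target, they would be joined in one of these graphs. One of them would then hear the other, a contradiction. ∎

### B. Rectangles

*A network with at most $k$ unaware sensors.* We use a segment-tree decomposition [19] with branching $h=\lceil n^{1/k}\rceil$. For $0\le j<k$, divide the columns into aligned *slabs* of width $h^j$. A column interval is a disjoint union of at most $2h$ slabs of each level. So a rectangle splits into at most $2kh$ pieces, each the product of a slab and a row interval.

Within each slab, order the pieces by their lowest row, breaking ties arbitrarily. The sensor of each piece other than the first listens to the sensor of the earlier piece that extends highest. If a cell lies in a piece and in some earlier piece, it also lies in that highest one. Thus each slab accounts for at most one unaware sensor at each cell. A cell lies in $k$ slabs, so $\theta_\alpha\le k$ for $\alpha\ge2kh$.

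*The thresholds.* Let $L=\lfloor n^{1/k}\rfloor$ and assume $L\ge2$, since otherwise there is nothing to prove. For each $j=0,\dots,k$, tile an $L^k\times L^k$ part of the map by $L^j\times L^{k-j}$ rectangles. Such multi-scale families also underlie the lower bounds for nets in [20].

Two distinct tiles share at most a fraction $1/L$ of their cells. Draw a uniform cell $x$, and let $S$ be its $k+1$ tiles. Then

$$e(P)\le\sum_v\frac{P[v\in S]}L=\frac{k+1}L,$$

so $L_k\ge L$.

*The limit.* Let $k=\lceil1/\beta\rceil$. Since $\beta>1/k$, we have $\theta_\alpha\le k$ for large $n$. If $k=1$, then $\theta_\alpha=1$. If $k\ge2$, then $\beta<1/(k-1)$, and Theorem 2(a) gives

$$\theta_\alpha\ge k\Big(1-\frac\alpha{\lfloor n^{1/(k-1)}\rfloor}\Big)\longrightarrow k.$$

Theorem 1 completes the proof. ∎

### C. Balls

We realize every deployment of rectangles by balls. The construction is a variant of the exponential rescaling used in [20] for half-spaces in $\mathbb R^4$.

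Let $M=5n^2$ and $\delta=M^{-n}/4$. Send the cell $(i,j)\in\{1,\dots,n\}^2$ to the point $(i,\delta M^j,\delta M^{-j})$. Send the rectangle $[a,a']\times[b,b']$ to the set of $z\in\mathbb R^3$ with

$$\Big(z_1-a+\tfrac12\Big)\Big(z_1-a'-\tfrac12\Big)+\big(z_2^2+z_3^2\big)+\frac{M^{-b'}z_2+M^bz_3}{16\delta}\le0.$$

The quadratic part is $|z|^2$, so this set is a ball. At the image of $(i,j)$, the three terms behave as follows:

- The first is at most $-1/4$ if $a\le i\le a'$, and positive otherwise. It is always at least $-n^2/4$.
- The second lies in $[0,1/8]$.
- The third is positive. It is at most $1/8$ if $b\le j\le b'$, and at least $M/16>n^2/4$ otherwise.

Hence the ball contains the image of a cell exactly when the rectangle contains the cell. By part B, the geometry of balls has $L_k\ge\lfloor n^{1/k}\rfloor$ for all $n$ and $k$. Its rank is infinite, and Corollary 1 gives $\rho_\alpha=0$. ∎
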